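\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\nabla}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vs}{\vspace{2mm}}

\begin{document}

\begin{center}
{\Large \bf Stiffness-Free Error Bounds for Explicit\\[1mm] Particle Flow Filters with Gradient Drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vs

\begin{abstract}
Particle flow filters are considered hard to integrate because their differential equations are stiff. We show that, when the drift is a gradient, the distribution of the particles can be controlled with no bound on the Jacobian of the drift. We study the explicit Euler method with the drift taken at the end of each step. If the densities along the homotopy are log-concave and the drift is exact, the law of a particle is at least $e^{-\cE}$ times the posterior, where $\cE$ is the sum of the relative entropies of consecutive densities. This holds for all step sizes, dimensions and condition numbers. If the Hessians of the log-densities are only bounded above and the gradient drift is inexact, the total variation error is at most an absolute constant times the sum of $\cE$, an $L^1$ residual and a kinetic energy term. For a log-concave prior and posterior on $\R^n$ with square integrable log-likelihood and symmetrized relative entropy $J$, a two-parameter log-homotopy attains $\cE\le\ep$ in $O(1+n\log^2(1+\sqrt{J/n})/\ep)$ steps. For the noise-free scheme with exact drift, this is the optimal worst-case order, over all such homotopies, for guaranteeing the factor $e^{-\ep}$, and every schedule on the straight line can need exponentially more steps. The cost of computing the drift is not counted.
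\end{abstract}

{\bf Keywords.} particle flow filters, nonlinear filtering, homotopy, stiffness, Euler method, log-concavity, contact set, obstacle problem

\vspace{0.5cm}

\section{Introduction}

Let $p_0(x)$ be a prior density on $\R^n$ and $p_1(x)$ the corresponding posterior. A particle flow filter \cite{DH2007} carries samples of $p_0$ to samples of $p_1$ through the densities
\begin{equation}
p(x,\lambda)=\frac{p_0^{\al(\lambda)}(x)\,p_1^{\be(\lambda)}(x)}{\Gamma(\lambda)},\qquad \lambda\in[0,1],
\label{homotopy}
\end{equation}
where $(\al,\be)$ travels from $(1,0)$ to $(0,1)$ and $\Gamma$ normalizes. The usual choice is the straight line $\al+\be=1$. The differential equation that moves the particles is often stiff, and several remedies have been proposed \cite{DH2014,MDD}. Daum and Huang list the choice of homotopy among the open problems of the subject \cite{DH2016}. Dai and Daum \cite{DD} connected the two issues. For Gaussian densities they derived flows for every path $(\al,\be)$, and they selected a schedule on the straight line by penalizing the condition number of $\nb^2\log p$. That number stands in for the stiffness ratio, which in turn stands in for the numerical error. The underlying questions remain. What determines the error of an explicit integrator, in particular for non-Gaussian densities? How many steps are needed, and how many can a better homotopy save?

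We answer these questions for drifts that are gradients with respect to a constant metric. This class contains the minimum energy flow \cite{Moser,Reich}, whose Poisson equation also defines the gain of the feedback particle filter \cite{YMM}. It contains the kernel approximations of that flow \cite{MM,WNO} and the noise-free flows of \cite{DD}. When the densities are log-concave, an explicit Euler step with the exact end-point drift loses at most the relative entropy of the two densities that it connects (Theorem 2.1). No Lipschitz constant or condition number enters. Theorem 2.2 extends this, in total variation, to inexact gradient drifts and to densities whose log-Hessians are bounded above. Such densities may have many modes. The choice of homotopy thus becomes a problem about relative entropy, which we solve up to an absolute constant in the worst case over log-concave problems (Theorems 3.1 and 3.2).

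The earlier analyses of flows along (\ref{homotopy}) that we know of either work in continuous $\lambda$, as does the residual bound of \cite{AV}, or assume Lipschitz coefficients \cite{AMD}. Wang, N\"usken and Oates \cite{WNO} choose steps by limiting the change of the log-density, and they point out that this rule is a heuristic. Theorems 2.1 and 2.2 give an error bound for rules of this kind. Sharp or nearly sharp discretization bounds are available for diffusion models and flow matching \cite{LWCC,Ste}, and \cite{ZZCL} treats non-Gaussian sources. Those results concern paths built by interpolating random variables, for which the drift is a conditional expectation. The homotopy (\ref{homotopy}) is not of that form.

Our proofs borrow two tools. The first is the contact set method of Alexandrov, Bakelman and Pucci, in the form used for geometric inequalities in \cite{Cabre,WZ,Brendle}. Its Jacobian inequality also underlies the transport proofs in \cite{CE}. The second is the use of an obstacle problem to discard a small set with constants independent of the dimension, as was done for Riesz transforms in \cite{OSS}. What is new here is their use to bound the error of an integrator, together with the covering estimate (Lemma A.4) that removes log-concavity. The idea of shortening an annealing path by leaving the line $\al+\be=1$ is due to Syed et al.\ \cite{Syed}, in the setting of parallel tempering. Our schedule also uses the standard cooling argument for log-concave densities \cite{KV}.

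Section 2 defines the scheme and states the error bounds. Section 3 treats the choice of homotopy. Section 4 gives examples showing why the hypotheses are needed, and Section 5 concludes. The proofs of the theorems are collected in the Appendix.
\vs

\noindent{\em Notations}.

We identify a density with its measure, write $E_\nu$ for expectation under $\nu$, and write $T_\#\mu$ for the law of $T(x)$ when $x$ has law $\mu$. The inequality $\mu\ge c\nu$ means $\mu(A)\ge c\nu(A)$ for all Borel sets $A$. We put $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $D(\nu\|\mu)=E_\nu[\log(\nu/\mu)]$. The Gaussian law is $\cN(\cdot,\cdot)$.

The Hessian is $\nb^2$, symmetric matrices carry the semi-definite order, and $a_+=\max(a,0)$. For a vector field $u$ and a density $\nu$,
\[
\dv_\nu u=\frac{1}{\nu}\,\dv(\nu u)=\dv\, u+u^T\nb\log\nu .
\]

\section{Explicit Particle Flow Through General Homotopy}

All prescribed densities are positive and twice continuously differentiable on $\R^n$. Let $h$ be the likelihood, so that $p_1\propto p_0h$. A stochastic particle flow with a diffusion matrix $Q=qq^T$ that does not depend on $x$ has the form
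\begin{equation}
dx=f(x,\lambda)\,d\lambda+\Big[\frac12Q\nb\log p\,d\lambda+q\,dw_\lambda\Big],
\qquad \dv_pf=-\frac{\partial\log p}{\partial\lambda}.
\label{flow}
\end{equation}
The drift $f$ moves the density along the homotopy. The term in brackets, with $\lambda$ frozen, leaves $p(\cdot,\lambda)$ invariant.

Fix nodes $0=\lambda_0<\dots<\lambda_N=1$ and define
\[
\pi_k=p(\cdot,\lambda_k),\qquad \ell_k=\log\frac{\pi_{k-1}}{\pi_k},\qquad
D_k=D(\pi_k\|\pi_{k-1}),\qquad \cE=\sum_{k=1}^ND_k .
\]
We assume $\cE<\infty$. If $(\al,\be)$ is linear between nodes and $\Delta_k=\lambda_k-\lambda_{k-1}$, the left derivative at $\lambda_k$ satisfies $-\Delta_k\,\partial\log p/\partial\lambda=\ell_k+D_k$. The displacement $u_k=\Delta_kf(\cdot,\lambda_k)$ therefore solves
\begin{equation}
\dv_{\pi_k}u_k=\ell_k+D_k .
\label{poisson}
\end{equation}
In practice (\ref{poisson}) is solved only approximately. For arbitrary given vector fields $u_k$ we consider the scheme
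\begin{equation}
x_0\sim p_0,\qquad x_k\sim\Pi_k\big(x_{k-1}+u_k(x_{k-1}),\,\cdot\,\big),\qquad k=1,\dots,N,
\label{scheme}
\end{equation}
and denote the law of $x_N$ by $\hat p$. Here $\Pi_k$ is any Markov kernel that leaves $\pi_k$ invariant, for instance a Metropolis adjusted step for the bracket in (\ref{flow}) with any $Q$. When every $\Pi_k$ is the identity we call the scheme {\em noise-free}. The drift is evaluated at the new value of $\lambda$ and the old value of $x$, so the step is explicit. The {\em residual} of the $k$-th step is
\[
r_k=\dv_{\pi_k}u_k-\ell_k-D_k .
\]
The two theorems of this section hold for any sequence of densities with $\pi_0=p_0$ and $\pi_N=p_1$, whether or not it comes from (\ref{homotopy}).
\vs

{\sc Theorem 2.1.} {\em Suppose that, for $k=1,\dots,N$,
\begin{description}
\item[(A1)] $u_k=G_k\nb\phi_k$, where $G_k$ is a constant symmetric positive definite matrix and $\phi_k\in C^2(\R^n)$, and both $|u_k|^2$ and $\dv_{\pi_k}u_k$ are integrable under $\pi_k$;
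\item[(A2)] $\pi_k$ is log-concave.
\end{description}
If $r_k(x)\le c_k$ for all $x$, with constants $c_k\ge0$, then $\hat p\ge\exp(-\cE-\sum_kc_k)\,p_1$. In particular, if all residuals vanish,
\begin{equation}
\hat p\ \ge\ e^{-\cE}\,p_1 .
\label{minor}
\end{equation}}

Inequality (\ref{minor}) says that $\hat p$ is a mixture in which the exact posterior has weight $e^{-\cE}$. It implies $\TV(\hat p,p_1)\le\cE$ and $D(p_1\|\hat p)\le\cE$. It also implies that a region missed by a particle with probability $\gamma$ is missed by the posterior with probability at most $e^{\cE}\gamma$, however small $\gamma$ is.

The mechanism is easy to describe. Take $G_k=I$ and $T(x)=x+\nb\phi_k(x)$. Wherever $\nb T\ge0$ we have $\det\nb T\le\exp(\dv\,u_k)$, and concavity gives $\pi_k(T)\le\pi_k\exp(u_k^T\nb\log\pi_k)$. By (\ref{poisson}), the product of these bounds is $\pi_k(T)\det\nb T\le e^{D_k}\pi_{k-1}$. A long step may fold the space, and the proof must show that the unfolded part still supplies all of the required mass.
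\vs

{\sc Remark 2.1.} We call $u_k$ an {\em exact step} if it satisfies (A1) and (\ref{poisson}). Under (A2), an exact step exists for each $G_k$ whenever $\ell_k\in L^2(\pi_k)$. Indeed, a log-concave density satisfies a Poincar\'e inequality \cite{Bobkov}, so the Lax--Milgram theorem gives a weak solution $\phi_k$ of finite energy. It is $C^2$ by interior elliptic regularity \cite{GT}. For given $G_k$ the exact step is unique, by Lemma A.3.
\vs

{\sc Remark 2.2.} For Gaussian densities, let $F$ be the Jacobian of the flow of \cite{DD} with $Q=0$, and let $M=-\nb^2\log p$. The formula for $F$ in \cite{DD} shows that $MF$ is symmetric, so (A1) holds with $G_k=M^{-1}(\lambda_k)$. On the straight line, the step updates deviations from the mean with half the Kalman gain. This is the update of Sakov and Oke \cite{SO}, who observed that it overestimates the covariance. Theorem 2.1 is a non-Gaussian counterpart of their observation.
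\vs

The next theorem drops both log-concavity and the pointwise bound on the residual.
\vs

{\sc Theorem 2.2.} {\em Suppose that (A1) holds and that, for $k=1,\dots,N$,
\begin{description}
\item[(A3)] $\nb^2\log\pi_k\le K_kG_k^{-1}$ on $\R^n$ for a constant $K_k\ge0$.
\end{description}
Then
\begin{equation}
\TV(\hat p,p_1)\le C\sum_{k=1}^N\Big(D_k+E_{\pi_k}[(r_k)_+]+K_kE_{\pi_k}[u_k^TG_k^{-1}u_k]\Big),
\label{tv}
\end{equation}
where $C$ is an absolute constant. One may take $C=3100$.}
\vs

We have not optimized $C$. The second derivatives of $\phi_k$ enter (\ref{tv}) only through the scalar residual, and only in $L^1$. For fixed $G_k$ and $K_k$, the right side is a convex function of the potentials $\phi_k$, so it can serve as an objective for fitting them.

To see the resulting rate, define the symmetrized relative entropy
\begin{equation}
J=D(p_0\|p_1)+D(p_1\|p_0)=E_{p_1}[\log h]-E_{p_0}[\log h].
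\label{J}
\end{equation}
With $N$ equal steps on the straight line, $\cE\le J/N$ by Lemma A.5. Suppose that $J<\infty$, that $\nb^2\log p_0\le KI$ and $\nb^2\log p_1\le KI$, and that $u_k=f_k/N$ satisfies (A1) with $G_k=I$. Then
\begin{equation}
\TV(\hat p,p_1)\le C\Big(\frac{J+K\mathcal A}{N}
+\frac1N\sum_{k=1}^NE_{\pi_k}\Big|\dv_{\pi_k}f_k+\frac{\partial\log p}{\partial\lambda}(\cdot,\lambda_k)\Big|\Big),
\label{rate}
\end{equation}
where $\mathcal A=N^{-1}\sum_kE_{\pi_k}|f_k|^2$ is the mean square speed of the flow. This quantity can be very large when the homotopy moves mass between distant modes \cite{CL}.
\vs

{\sc Remark 2.3.} For a measurement $z=g(x)+v$ with $v\sim\cN(0,R)$,
\[
\nb^2\log h=-(\nb g)^TR^{-1}\nb g+\sum_i[R^{-1}(z-g)]_i\nb^2g_i ,
\]
where $\nb g$ is the Jacobian of $g$. The first term is the one that makes accurate measurements stiff. It is negative semi-definite and contributes nothing to $K$.
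\vs

{\sc Remark 2.4.} The customary Euler method uses $u_k=\Delta_kf(\cdot,\lambda_{k-1})$. On the straight line $\be=\lambda$, with exact $f$, its residual is
\[
r_k=\Delta_k^2f^T\nb\log h-D_k-D(\pi_{k-1}\|\pi_k).
\]
If (A1) and (A3) hold, Theorem 2.2 therefore applies to it with $(r_k)_+\le\Delta_k^2|f^T\nb\log h|$. No derivative of $f$ appears.

\section{Step Reduction Through General Homotopy}

By Theorem 2.1, a good homotopy for a log-concave problem is one with small $\cE$. The straight line gives $\cE\le\ep$ with $\lceil J/\ep\rceil$ steps. However, $J$ is large when the measurement is accurate or conflicts with the prior. In that case we use the path
\begin{equation}
(1,0)\to(1,\tau)\to(\tau,\tau)\to(\tau,1)\to(0,1),\qquad \tau=2^{-m},\quad m=\lceil\log_2(2+J/n)\rceil .
\label{path}
\end{equation}
Cut its second leg where $\al$ is a power of two, and its third leg where $\be$ is a power of two. This gives $2m+2$ segments, each of which is divided into the same number of equal steps. Define
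\[
\Lambda=n\log^2\big(1+\sqrt{J/n}\big).
\]

{\sc Theorem 3.1.} {\em Let $p_0\ne p_1$ be log-concave, let $\log h$ be square integrable under both, and let $0<\ep\le1$. Use the straight line if $J\le n$ and the path (\ref{path}) otherwise. There is a grid with
\[
N\le\lceil450\,\Lambda/\ep\rceil
\]
on which (A2) holds, exact steps exist, and $\cE\le\ep$. With exact steps, $\hat p\ge e^{-\ep}p_1$ and $\TV(\hat p,p_1)\le\ep$.}
\vs

Neither strong log-concavity nor a bound on the size of the Hessians is required, and $\Lambda$ is unchanged by affine changes of coordinates. The path depends on the problem only through $J/n$. An upper bound on $J$ can be used in its place, and by (\ref{J}) one such bound is $\sup\log h-E_{p_0}[\log h]$.

The next theorem shows that the order $\Lambda/\ep$ is optimal and that it is necessary to leave the straight line. The nodes $(\al_k,\be_k)$ may be any real pairs for which (\ref{homotopy}) can be normalized. They need not be monotone.
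\vs

{\sc Theorem 3.2.} {\em Consider the noise-free scheme with exact steps and arbitrary $G_k$, and let $0<\ep\le1/8$.
\begin{itemize}
\item[(1)] For every $n$ and every $J>0$ there is a Gaussian pair $p_0,p_1$ with that value of $J$ such that, for all choices of nodes,
\[
\hat p\ge e^{-\ep}p_1\ \text{ implies }\ N\ge\frac{\Lambda}{12\ep},\qquad
\TV(\hat p,p_1)\le\ep\ \text{ implies }\ N\ge\frac{\Lambda}{36n\ep}.
\]
\item[(2)] Let $n=1$, $p_0=\cN(0,1)$ and $h(x)=e^{-(x-z)^2/2}$ with $z\ge2$. For all choices of nodes with $\al_k+\be_k=1$,
\[
\TV(\hat p,p_1)\le\ep\ \text{ implies }\ N\ge\frac{z}{34\ep}.
\]
On the path (\ref{path}), $O(\ep^{-1}\log^2z)$ steps suffice.
\end{itemize}}

{\sc Remark 3.1.} The normalization $\al+\be=1$ in \cite{DD} loses nothing when the objective is the condition number. Part (2) shows that it can cost an exponential factor in the number of steps. That example is one-dimensional, so its condition number equals one on every homotopy and cannot distinguish the two paths.

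\section{Examples}

The following examples show that three features of Theorem 2.2 cannot simply be removed.
\vs

\noindent{\em The gradient form.} Let $\pi_{k-1}=\pi_k=\cN(0,I)$ in the plane, and let $u(x)$ be $b$ times the rotation of $x$ by a right angle. Then $D_k$, $r_k$ and $K_k$ all vanish. Yet the step produces $\cN(0,(1+b^2)I)$, whose distance from $\pi_k$ tends to one as $b\to\infty$.
\vs

\noindent{\em The invariant kernel.} For $p=\cN(0,1/a)$, an unadjusted Euler--Maruyama step of length $\Delta$ for the bracket in (\ref{flow}) multiplies $x$ by $1-\Delta Qa/2$ before adding noise. It is unstable when $\Delta Qa>4$. The stiffness introduced by $Q$ is thus real, and this is why (\ref{scheme}) uses an invariant kernel.
\vs

\noindent{\em The energy term.} Let $n=1$, $\omega(x)=1+\frac12\cos x$, $b>0$, and
\[
\pi_k\propto\omega(x)e^{-x^2/(2\sigma^2)},\qquad \pi_{k-1}\propto\pi_k\,e^{-bx/\sigma^2}.
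\]
Then (A3) holds with $K_k=G_k=1$, and $D_k\to0$ as $\sigma\to\infty$. The exact step is
\[
u(x)=\frac{b\,e^{x^2/(2\sigma^2)}}{\omega(x)}\int_{|x|}^\infty\frac{y}{\sigma^2}\,e^{-y^2/(2\sigma^2)}\,\omega(y)\,dy,\qquad 0<u\le3b .
\]
Integration by parts shows that the cosine contributes $O(1/\sigma)$ to the integral. Hence $u-b/\omega\to0$ in probability under $\pi_{k-1}$. Modulo $2\pi$, both densities converge to $\omega/(2\pi)$. By lower semicontinuity, the limit inferior of the one-step error is at least the error of the map $S(x)=x+b/\omega(x)$ on the circle. For small $b$ this map is a diffeomorphism, and its error is
\[
\frac1{4\pi}\int_0^{2\pi}|\omega(S)S'-\omega|\,dx=\frac{b^2}{8\pi}\int_0^{2\pi}|(1/\omega)''|\,dx+O(b^3).
\]
The first two terms of (\ref{tv}) vanish in the limit. The third is at most $9b^2$ and has the same order as the true error.

\section{Conclusions}

For flows with gradient drift, the distributional error of explicit integration can be bounded without reference to stiffness. With log-concave densities and exact end-point drifts, the bound is the relative entropy accumulated along the grid. Inexact drifts add an $L^1$ residual, and a bounded departure from log-concavity adds a kinetic energy. The two-parameter homotopy of \cite{DD} attains the optimal worst-case number of steps for the guarantee (\ref{minor}), which the straight line cannot do.

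The results have three limitations. They count steps and do not address the cost of solving (\ref{poisson}). They bound probabilities, so a fraction of order $\ep$ of the particles may still be far from the posterior and affect sample moments. Finally, the factor $n$ in Theorem 3.1 is proved optimal for (\ref{minor}), and we do not know whether it is optimal for total variation.

\newpage
\begin{center}
{\Large \bf Appendix}
\end{center}

We begin with a reduction and five lemmas. For a single step write $\mu=\pi_{k-1}$, $\nu=\pi_k=e^{-U}$, $\ell=\log(\mu/\nu)$ and $D=-E_\nu[\ell]$, and drop the index $k$. The substitution $x=G^{1/2}x'$ turns the step into $T_\phi(x)=x+\nb\phi(x)$ and preserves all quantities in the theorems. We may therefore assume $G=I$. If $K>0$, replacing $(G,\phi)$ by $(G/K,K\phi)$ beforehand gives $K=1$. Thus $\nb^2U\ge-KI$ with $K\in\{0,1\}$. Put
\[
L\phi=\dv_\nu\nb\phi=\mathrm{tr}(\nb^2\phi)-\nb U^T\nb\phi,\qquad\text{so that}\qquad L\phi=\ell+D+r .
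\]

For an open ball $\Omega$, let $\cW(\Omega)$ be the set of functions in $W^{2,2n}(\Omega)\subset C^1(\overline\Omega)$ whose normal derivative vanishes on $\partial\Omega$. We use three standard facts.
\begin{itemize}
\item[(F1)] If $w\in H^1(\Omega)$, $\sigma\in L^\infty(\Omega)$ and $\int_\Omega\nb w^T\nb\zeta\,d\nu=-\int_\Omega\sigma\zeta\,d\nu$ for all $\zeta\in H^1(\Omega)$, then $w\in\cW(\Omega)$ and $Lw=\sigma$ a.e. \cite[Chapter 2]{Grisvard}.
\item[(F2)] A continuous map in $W^{1,2n}(\Omega;\R^n)$ is differentiable a.e., sends null sets to null sets, and satisfies the area formula \cite{MarcusMizel}.
\item[(F3)] The gradient of a Sobolev function vanishes a.e. on each of its level sets \cite[Chapter 7]{GT}.
\end{itemize}
We also fix a $C^2$ function $\chi$ with $\chi(s)=s$ for $|s|\le1$, $\chi'(s)=0$ for $|s|\ge2$, $0\le\chi'\le1$ and $|\chi''|\le2$. It satisfies $|\chi|\le2$.

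Given $\psi\in\cW(\Omega)$ and $y\in\Omega$, let $X_\psi(y)$ be the non-empty set of minimizers of $\psi(x)+|x-y|^2/2$ over $x\in\overline\Omega$. The contact set is $A_\psi=\bigcup_{y\in\Omega}X_\psi(y)$. It is a countable union of compact sets.
\vs

\noindent{\bf Lemma A.1.} {\em Each $x\in X_\psi(y)$ lies in $\Omega$ and satisfies $T_\psi(x)=y$ and $|\nb\psi(x)|^2\le2(\max\psi-\min\psi)$. Moreover $I+\nb^2\psi\ge0$ a.e. on $A_\psi$, and for every Borel function $\eta\ge0$,
\begin{equation}
\int_\Omega\sum_{x\in X_\psi(y)}\eta(x)\,d\nu(y)\le\int_{A_\psi}\eta\,\exp\Big(L\psi+\frac K2|\nb\psi|^2\Big)\,d\nu .
\label{area}
\end{equation}}

{\bf Proof}: At a boundary point with outer normal $\mathbf n$, the normal derivative of the objective is $(x-y)^T\mathbf n>0$. Hence minimizers are interior. The first order condition gives $y=x+\nb\psi(x)$, and comparison with the point $y$ gives $|x-y|^2/2\le\psi(y)-\psi(x)$. The second order condition gives $I+\nb^2\psi\ge0$ a.e. on $A_\psi$, by (F2).

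At any point where $I+\nb^2\psi\ge0$, the inequality $1+s\le e^s$ applied to the eigenvalues gives $0\le\det(I+\nb^2\psi)\le\exp(\mathrm{tr}\nb^2\psi)$. Also $U(x+\nb\psi)\ge U(x)+\nb U^T\nb\psi-K|\nb\psi|^2/2$. At such points, therefore,
\begin{equation}
\nu(T_\psi)\,|\det\nb T_\psi|\le\nu\,\exp\Big(L\psi+\frac K2|\nb\psi|^2\Big).
\label{jac}
\end{equation}
Since $X_\psi(y)=A_\psi\cap T_\psi^{-1}(y)$, the area formula gives (\ref{area}). Q.E.D.
\vs

\noindent{\bf Lemma A.2.} {\em Let $\psi\in C^2(\overline\Omega)$ be constant near $\partial\Omega$, and let $t\in C(\overline\Omega)$ satisfy $\int_\Omega t\,d\nu>0$. There is $\tilde\psi\in\cW(\Omega)$ with $\tilde\psi\ge\psi$ and $L\tilde\psi\le t$ a.e., such that the open set $B=\{x\in\Omega:\tilde\psi>\psi\}$ satisfies
\begin{equation}
\int_Bt\,d\nu=\int_BL\psi\,d\nu .
\label{balance}
\end{equation}
On $\Omega\setminus B$ we have $\nb\tilde\psi=\nb\psi$ everywhere and $\nb^2\tilde\psi=\nb^2\psi$ a.e. If $t\equiv1$, then also
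\begin{equation}
\tilde\psi\le\max\psi,\qquad
\int_\Omega|\nb\tilde\psi|^2d\nu\le\int_\Omega|\nb\psi|^2d\nu,\qquad
\nu(B)\le2\int_\Omega(L\psi-\tfrac12)_+\,d\nu .
\label{obst}
\end{equation}}

{\bf Proof}: Minimize $\mathcal F(v)=\int_\Omega(\frac12|\nb v|^2+tv)\,d\nu$ over $v\in H^1(\Omega)$ with $v\ge\psi$. On this set the mean of $v$ is bounded below. Since $\int_\Omega t\,d\nu>0$, the Poincar\'e inequality on $\Omega$ makes $\mathcal F$ coercive, so a minimizer $\tilde\psi$ exists. Put $w=\tilde\psi-\psi$ and $g=t-L\psi$. Integration by parts shows that $w$ minimizes $\int_\Omega(\frac12|\nb w|^2+gw)\,d\nu$ among non-negative functions.

For $\zeta\in H^1(\Omega)$, the competitor $(w+s\zeta)_+$ has gradient of length at most $|\nb w+s\nb\zeta|$ and differs from $w$ by at most $|s\zeta|$. Letting $s\to0$ from both sides gives
\[
\Big|\int_\Omega\nb w^T\nb\zeta\,d\nu\Big|\le\|g\|_\infty\int_\Omega|\zeta|\,d\nu .
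\]
By duality and (F1), $w\in\cW(\Omega)$. Variations $\zeta\ge0$ give $Lw\le g$ a.e., and variations supported in $B$ give $Lw=g$ a.e. on $B$. Each point of $\Omega\setminus B$ is an interior minimum of $w$, so $\nb w=0$ there. By (F3), $\nb^2w=0$ and $Lw=0$ a.e. there. Since $\int_\Omega Lw\,d\nu=0$, we obtain $\int_Bg\,d\nu=0$, which is (\ref{balance}).

Let $t\equiv1$. Comparison with $\min(\tilde\psi,\max\psi)$ gives the first inequality in (\ref{obst}), and comparison with $\psi$ gives the second. The third follows from $\nu(B)=\int_BL\psi\,d\nu\le\frac12\nu(B)+\int_\Omega(L\psi-\frac12)_+d\nu$. Q.E.D.
\vs

\noindent{\bf Lemma A.3.} {\em Let $\phi\in C^2(\R^n)$ with $\nb\phi\in L^2(\nu)$ and $L\phi\in L^1(\nu)$. There are compactly supported $\phi_j\in C^2(\R^n)$ such that $\nb\phi_j\to\nb\phi$ in $L^2(\nu)$, $L\phi_j\to L\phi$ in $L^1(\nu)$, and $(T_{\phi_j})_\#\mu\to(T_\phi)_\#\mu$ weakly. If $L\phi=0$, then $\nb\phi=0$.}
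\vs

{\bf Proof}: For $a>0$, the bounded function $a\chi(\phi/a)$ has gradient $\chi'(\phi/a)\nb\phi$, and
\[
L[a\chi(\phi/a)]=\chi'(\phi/a)L\phi+a^{-1}\chi''(\phi/a)|\nb\phi|^2 .
\]
By dominated convergence as $a\to\infty$, it suffices to approximate bounded $\phi$.

Let $v_R$ be the continuous function that equals $1$ for $|x|\le R$, equals $0$ for $|x|\ge2R$, and solves $Lv_R=0$ in between. Comparison with $2-|x|/R$ in the Dirichlet principle gives $\int|\nb v_R|^2d\nu\le R^{-2}$. Take a smooth $\theta:\R\to[0,1]$ that equals $0$ below $1/3$ and $1$ above $2/3$, and set $\zeta_R=\theta(v_R)$. Then $\zeta_R$ is $C^2$, has compact support, and equals $1$ for $|x|\le R$. Moreover $\nb\zeta_R\to0$ in $L^2(\nu)$ and $L\zeta_R=\theta''(v_R)|\nb v_R|^2\to0$ in $L^1(\nu)$. The identities
\[
\nb(\zeta_R\phi)=\zeta_R\nb\phi+\phi\nb\zeta_R,\qquad
L(\zeta_R\phi)=\zeta_RL\phi+2\nb\zeta_R^T\nb\phi+\phi L\zeta_R
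\]
give the first two limits. Since $\mu$ is absolutely continuous with respect to $\nu$, we have $T_{\phi_j}\to T_\phi$ in $\mu$-probability, which gives the third. If $L\phi=0$, then $\int|\nb\phi|^2d\nu=\lim_j\int\nb\phi^T\nb\phi_j\,d\nu=0$. Q.E.D.
\vs

The next lemma shows that most points are reached by a short step from a point where the map is not folded.
\vs

\noindent{\bf Lemma A.4.} {\em Let $K=1$, let $\phi\in C^2(\R^n)$ have compact support, and define the closed set
\[
\cG=\{x:\ I+\nb^2\phi\ge0,\ \ L\phi\le1,\ \ |\nb\phi|^2\le8\}.
\]
Then
\[
\nu\big(\R^n\setminus T_\phi(\cG)\big)\le1200\,E_\nu[(L\phi-\tfrac12)_+]+3000\,E_\nu|\nb\phi|^2 .
\]}

{\bf Proof}: Let $\Omega$ contain the support of $\phi$. For an integer $j$, let $Y_j=\{y\in\Omega:j\le\phi(y)<j+1\}$. We treat these bands one at a time. Fix $j$, put $\psi=\chi(\phi-j)$, and take $\tilde\psi$ and $B$ from Lemma A.2 with $t\equiv1$. Then $|\tilde\psi|\le2$. Hence, when Lemma A.1 is applied to $s\tilde\psi$ with $0<s\le1$, the exponential in (\ref{area}) is at most $e^5$ a.e. on the contact set.

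We first bound how far $\tilde\psi$ can drop between $y$ and a point of $X_{\tilde\psi}(y)$. Define
\[
S_s(y)=\max_{x\in X_{s\tilde\psi}(y)}|\nb\tilde\psi(x)|^2,\qquad
S(y)=\frac12S_1(y)+\frac12\int_0^1S_s(y)\,ds .
\]
The function $S_s(y)$ is upper semicontinuous in $(s,y)$. By (\ref{area}) with $\eta=|\nb\tilde\psi|^2$, and by (\ref{obst}),
\begin{equation}
\int_\Omega S\,d\nu\le e^5\int_\Omega|\nb\psi|^2d\nu .
\label{Sint}
\end{equation}
For fixed $y$, let $H(s)=\min_{x\in\overline\Omega}[\tilde\psi(x)+|x-y|^2/(2s)]$. This function is locally Lipschitz on $(0,1]$, and $H(0+)=\tilde\psi(y)$. If $H$ is differentiable at $s$ and $x$ is a minimizer, then $s'\mapsto\tilde\psi(x)+|x-y|^2/(2s')$ touches $H$ from above at $s$. Hence
\[
H'(s)=-\frac{|x-y|^2}{2s^2}=-\frac12|\nb\tilde\psi(x)|^2 .
\]
Integrating in $s$ and using $H(1)=\tilde\psi(x)+\frac12|\nb\tilde\psi(x)|^2$ for $x\in X_{\tilde\psi}(y)$, we get
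\begin{equation}
0\le\tilde\psi(y)-\tilde\psi(x)\le S(y)\qquad\text{for all }x\in X_{\tilde\psi}(y).
\label{drop}
\end{equation}

By Lemmas A.1 and A.2 there is a Borel null set $Z$ such that $I+\nb^2\psi\ge0$ and $L\psi\le1$ on $A_{\tilde\psi}\setminus(B\cup Z)$. Discard the points $y\in Y_j$ for which $y\in B$, or $X_{\tilde\psi}(y)$ meets $B\cup Z$, or $S(y)\ge1$. By (\ref{area}) with $\eta=1_{B\cup Z}$, and by (\ref{Sint}), the discarded set has measure at most
\begin{equation}
(1+e^5)\,\nu(B)+e^5\int_\Omega|\nb\psi|^2d\nu .
\label{discard}
\end{equation}
Take any remaining $y$ and any $x\in X_{\tilde\psi}(y)$. Then $\tilde\psi(y)=\psi(y)\in[0,1)$, so (\ref{drop}) gives $\psi(x)=\tilde\psi(x)\in(-1,1)$. Hence $\psi=\phi-j$ in a neighborhood of $x$. Since $x\notin B\cup Z$, it follows that $x\in\cG$ and $T_\phi(x)=y$. Thus (\ref{discard}) bounds $\nu(Y_j\setminus T_\phi(\cG))$.

It remains to sum over $j$. By the chain rule,
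\[
|\nb\psi|^2\le|\nb\phi|^2\,1_{\{|\phi-j|<2\}},\qquad
(L\psi-\tfrac12)_+\le\big[(L\phi-\tfrac12)_++2|\nb\phi|^2\big]1_{\{|\phi-j|<2\}} .
\]
Each point belongs to at most four of the sets $\{|\phi-j|<2\}$. Using (\ref{obst}), we obtain
\[
\nu(\Omega\setminus T_\phi(\cG))\le8(1+e^5)E_\nu[(L\phi-\tfrac12)_+]+(16+20e^5)E_\nu|\nb\phi|^2 .
\]
Let $\Omega$ increase to $\R^n$ and use $e^5<149$. Q.E.D.
\vs

For $\theta=(\al,\be)$, write $p_\theta\propto p_0^\al p_1^\be$ and $J(\theta,\theta')=D(p_\theta\|p_{\theta'})+D(p_{\theta'}\|p_\theta)$. Part (2) of the next lemma is known \cite{Fradelizi}.
\vs

\noindent{\bf Lemma A.5.} {\em (1) If the segment from $\theta$ to $\theta'$ is divided into $s$ equal steps, its contribution to $\cE$ is at most $J(\theta,\theta')/s$.

(2) If $V:\R^n\to\R$ is convex and $e^{-V}$ is integrable, then under the density proportional to $e^{-V}$ the function $V$ has moments of all orders, and $E[V]\le\min V+n$.}
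\vs

{\bf Proof}: (1) We may assume $J(\theta,\theta')<\infty$. Let $g=\log(p_{\theta'}/p_\theta)$, and let $\theta_0,\dots,\theta_s$ be the division points. Then $J(\theta_{i-1},\theta_i)=(E_{p_{\theta_i}}[g]-E_{p_{\theta_{i-1}}}[g])/s$, and these terms sum to $J(\theta,\theta')/s$.

(2) An integrable log-concave function attains its maximum, so we may assume $V(0)=\min V=0$. For $0<s<1$, convexity gives $V(sx)\le sV(x)$. Hence $\int e^{-sV}\le s^{-n}\int e^{-V}$, that is, $E[e^{(1-s)V}]\le s^{-n}$. Apply Jensen's inequality and let $s\to1$. Q.E.D.
\vs

\noindent{\bf Proof of Theorem 2.1}

Consider one step, with $K=0$ and $r\le c$. Fix $\delta>0$ and put $t=\ell+D+c+\delta$. Then $t-L\phi\ge\delta$ and $E_\nu[t]\ge\delta$. Take $\phi_j$ from Lemma A.3. Choose balls $\Omega_j$ increasing to $\R^n$ such that $\Omega_j$ contains the support of $\phi_j$ and $\int_{\Omega_j}t\,d\nu>0$. Apply Lemma A.2 to $\phi_j$ and $t$, obtaining $\tilde\phi_j$ and $B_j$. By (\ref{balance}),
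\[
\delta\,\nu(B_j)\le\int_{B_j}(t-L\phi)\,d\nu=\int_{B_j}(L\phi_j-L\phi)\,d\nu\longrightarrow0 .
\]
By absolute continuity, $\mu(B_j)\to0$ as well.

Let $\xi:\R^n\to[0,1]$ be continuous. Apply (\ref{area}) to $\tilde\phi_j$ with $\eta=\xi\circ T_{\tilde\phi_j}$. Since $L\tilde\phi_j\le t$ and $e^\ell\nu=\mu$,
\[
\int_{\Omega_j}\xi\,d\nu\le e^{D+c+\delta}\int_{\Omega_j}\xi(T_{\tilde\phi_j})\,d\mu
\le e^{D+c+\delta}\Big(\int\xi(T_{\phi_j})\,d\mu+\mu(B_j)\Big).
\]
Let $j\to\infty$ and then $\delta\to0$. The result is $(T_\phi)_\#\mu\ge e^{-D-c}\nu$.

Maps and Markov kernels preserve inequalities between measures, and $\Pi_k$ preserves $\pi_k$. By induction, the law of $x_k$ is at least $\exp(-\sum_{i\le k}(D_i+c_i))\,\pi_k$. Q.E.D.
\vs

\noindent{\bf Proof of Theorem 2.2}

Maps and Markov kernels do not increase total variation, and $\Pi_k$ preserves $\pi_k$. By the triangle inequality it suffices to treat one step. If (A3) holds with $K=0$, it holds with every $K>0$, and we may let $K\to0$ at the end. We therefore take $K=1$ and prove
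\begin{equation}
\TV((T_\phi)_\#\mu,\nu)\le3100\,\big(D+E_\nu[r_+]+E_\nu|\nb\phi|^2\big).
\label{onestep}
\end{equation}
Total variation is lower semicontinuous under weak convergence. By Lemma A.3 we may thus assume that $\phi$ has compact support.

Write $T=T_\phi$ and $a=L\phi+|\nb\phi|^2/2$. On the set $\cG$ of Lemma A.4 we have $a\le5$, and hence $e^a\le e^\ell+e^5(a-\ell)_+$. For a Borel set $A$, the area formula and (\ref{jac}) give
\[
\nu(A\cap T(\cG))\le\int_{\cG\cap T^{-1}(A)}e^a\,d\nu\le\mu(T^{-1}(A))+e^5E_\nu[(a-\ell)_+].
\]
Since $a-\ell=r+D+|\nb\phi|^2/2$, taking the supremum over $A$ yields
\begin{equation}
\TV(T_\#\mu,\nu)\le\nu(\R^n\setminus T(\cG))+e^5\Big(D+E_\nu[r_+]+\frac12E_\nu|\nb\phi|^2\Big).
\label{almost}
\end{equation}
For all real $s$ we have $(s-\frac12)_+\le e^s-1-s$, because $e^s-2s\ge2-2\log2>\frac12$. Also $E_\nu[e^\ell-1-\ell]=D$. Therefore
\[
E_\nu[(L\phi-\tfrac12)_+]\le E_\nu[r_+]+D+E_\nu[(\ell-\tfrac12)_+]\le E_\nu[r_+]+2D .
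\]
By Lemma A.4, the right side of (\ref{almost}) is at most $2549D+1349E_\nu[r_+]+3075E_\nu|\nb\phi|^2$. This proves (\ref{onestep}). Q.E.D.
\vs

\noindent{\bf Proof of Theorem 3.1}

Let $U_i=\log(\max p_i)-\log p_i$ for $i=0,1$. These functions are convex with minimum zero, and $p_\theta\propto\exp(-\al U_0-\be U_1)$. Every node lies in the non-negative quadrant, so (A2) holds. Each $\ell_k$ is an affine combination of $U_0$ and $U_1$. At a node with $\al,\be>0$, both functions are square integrable by Lemma A.5(2). They are also square integrable at the node $(0,1)$, because $U_0-U_1-\log h$ is constant. Exact steps therefore exist by Remark 2.1.

If $J\le n$, take $N=\lceil J/\ep\rceil$ equal steps on the straight line. Lemma A.5(1) gives $\cE\le\ep$. Since $\log(1+s)\ge s\log2$ on $[0,1]$, we have $J\le3\Lambda$, and the bound on $N$ follows.

Now let $J>n$. Lemma A.5(2) gives $E_{p_i}[U_i]\le n$. Since $J=E_{p_0}[U_1-U_0]+E_{p_1}[U_0-U_1]$, it follows that $E_{p_0}[U_1]+E_{p_1}[U_0]\le J+2n$. By the choice of $\tau$,
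\[
\tau E_{p_0}[U_1]\le n,\qquad \tau E_{p_1}[U_0]\le n .
\]
For the first segment of (\ref{path}),
\[
J\big((1,0),(1,\tau)\big)=\tau\big(E_{p_0}[U_1]-E_{p_{(1,\tau)}}[U_1]\big)\le n .
\]
For a segment of the second leg, from $(2a,\tau)$ to $(a,\tau)$, put $V=aU_0+\tau U_1$. Then
\[
J\big((2a,\tau),(a,\tau)\big)=a\big(E_{p_{(a,\tau)}}[U_0]-E_{p_{(2a,\tau)}}[U_0]\big)
\le E_{p_{(a,\tau)}}[V]\le n+\min V\le3n,
\]
because $\min V\le E_{p_0}[V]\le2n$. The other two legs are symmetric.

Divide each of the $2m+2$ segments into $s=\lceil6n(m+1)/\ep\rceil$ equal steps. Lemma A.5(1) gives $\cE\le6n(m+1)/s\le\ep$. Since $6n(m+1)/\ep\ge12$, the number of steps satisfies $N\le13n(m+1)^2/\ep$. Finally, for $J>n$,
\[
m+1\le2+\log_2(2+J/n)\le4\log_2\big(1+\sqrt{J/n}\big).
\]
Thus $N\le208\Lambda/(\ep\log^22)\le450\Lambda/\ep$. The statements about $\hat p$ follow from Theorem 2.1. Q.E.D.
\vs

\noindent{\bf Proof of Theorem 3.2}

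In both parts every node has the form $\pi_k=\cN(\bar x_k,a_k^{-1}I)$ with $a_k>0$. Substitution shows that (\ref{poisson}) is solved by
\[
u_k(x)=-\frac{a_k-a_{k-1}}{2a_k}(x-\bar x_k)-\frac{a_{k-1}}{a_k}(\bar x_{k-1}-\bar x_k).
\]
This field satisfies (A1) for every $G_k$, so by uniqueness it is the exact step. The noise-free scheme is therefore
\begin{equation}
x_k-\bar x_k=\frac{a_k+a_{k-1}}{2a_k}(x_{k-1}-\bar x_{k-1})+\frac{a_k-a_{k-1}}{2a_k}(\bar x_{k-1}-\bar x_k).
\label{gauss}
\end{equation}

(1) Take $p_0=\cN(0,I)$ and $p_1=\cN(0,\kappa^{-1}I)$, where $\kappa>1$ solves $J=\frac n2(\kappa+\kappa^{-1}-2)$. Then $\kappa\ge1+\sqrt{J/n}$, so $n\log^2\kappa\ge\Lambda$. Put $t_k=\frac12\log(a_k/a_{k-1})$. By (\ref{gauss}),
\[
\hat p=\cN(0,\rho^2\kappa^{-1}I),\qquad \rho=\prod_{k=1}^N\cosh t_k .
\]
The mean of the $t_k$ is $\bar t=(\log\kappa)/(2N)$, and convexity gives $\log\rho\ge N\log\cosh\bar t$. Suppose $\log\rho\le3/8$. Then $\bar t<1$, since $\log\cosh1>3/8$. On $[0,1]$ we have $\log\cosh t\ge t^2/3$, and hence
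\begin{equation}
N\log\rho\ge\frac{\log^2\kappa}{12}\ge\frac{\Lambda}{12n}.
\label{rho}
\end{equation}
If $\hat p\ge e^{-\ep}p_1$, comparison of the densities at the origin gives $\log\rho\le\ep/n$. Then (\ref{rho}) gives the first claim. If $\TV(\hat p,p_1)\le\ep$, consider the event that the first coordinate has absolute value at most $\kappa^{-1/2}$. It gives $\ep\ge\sqrt{2/(\pi e)}\,(1-1/\rho)$. For $\ep\le1/8$ this implies $\log\rho\le3\ep$, and (\ref{rho}) gives the second claim.

(2) Here $a_k=1+\be_k$ and $\bar x_k=z(1-1/a_k)$, with $a_0=1$ and $a_N=2$. Let $e_k=\sqrt{a_k}\,(\bar x_k-E[x_k])$. Taking expectations in (\ref{gauss}),
\[
e_0=0,\qquad e_k=\frac{a_k+a_{k-1}}{2\sqrt{a_ka_{k-1}}}\,e_{k-1}+\frac{z(a_k-a_{k-1})^2}{2a_k^{3/2}a_{k-1}} .
\]
The coefficient of $e_{k-1}$ is at least one, and the last term is non-negative. Let $l_k$ be the length of $[a_{k-1},a_k]\cap[1,2]$, with $l_k=0$ if $a_k\le a_{k-1}$. These intervals cover $[1,2]$, so $\sum_kl_k\ge1$.

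If $l_k>0$, then $a_{k-1}<2$. The function $(a-a_{k-1})^2/a^{3/2}$ increases for $a>a_{k-1}$. Replacing $a_k$ by $\min(a_k,2)$, we see that the last term of the recursion is at least $2^{-7/2}zl_k^2$. By the Cauchy--Schwarz inequality, $e_N\ge2^{-7/2}z/N$.

The law $\hat p$ is Gaussian, so it gives probability $1/2$ to the half-line to the right of its mean. The posterior gives that half-line probability $\Phi(e_N)$, where $\Phi$ is the standard normal distribution function. Hence
\[
\TV(\hat p,p_1)\ge\Phi(e_N)-\tfrac12\ge\tfrac13\min(e_N,1).
\]
If the left side is at most $\ep\le1/8$, then $e_N\le3\ep$ and $N\ge z/(34\ep)$. Finally, $J=\frac14+\frac38z^2>1$, so Theorem 3.1 gives the bound for the path (\ref{path}). Q.E.D.

\begin{thebibliography}{99}

\bibitem{AV} M. S. Albergo and E. Vanden-Eijnden, ``NETS: A non-equilibrium transport sampler,'' arXiv:2410.02711, 2024.

\bibitem{AMD} M. Arbel, A. G. D. G. Matthews and A. Doucet, ``Annealed flow transport Monte Carlo,'' arXiv:2102.07501, 2021.

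\bibitem{Bobkov} S. G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' {\em Ann. Probab.}, 27, 1999.

\bibitem{Brendle} S. Brendle, ``The logarithmic Sobolev inequality for a submanifold in Euclidean space,'' {\em Comm. Pure Appl. Math.}, 75, 2022.

\bibitem{Cabre} X. Cabr\'e, ``Elliptic PDE's in probability and geometry: symmetry and regularity of solutions,'' {\em Discrete Contin. Dyn. Syst.}, 20, 2008.

\bibitem{CL} H. Chen and S. Liu, ``Transport along local annealing paths: Wasserstein geometry and multimodal sampling,'' arXiv:2611.05605, 2026.

\bibitem{CE} D. Cordero-Erausquin, ``Some applications of mass transport to Gaussian-type inequalities,'' {\em Arch. Ration. Mech. Anal.}, 161, 2002.

\bibitem{DD} L. Dai and F. E. Daum, ``Stiffness mitigation in stochastic particle flow filters,'' arXiv:2107.04672, 2021.

\bibitem{DH2007} F. Daum and J. Huang, ``Nonlinear filters with log-homotopy,'' {\em Proc. SPIE}, 6699, 2007.

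\bibitem{DH2014} F. Daum and J. Huang, ``Seven dubious methods to mitigate stiffness in particle flow with non-zero diffusion for nonlinear filters, Bayesian decisions, and transport,'' {\em Proc. SPIE}, 9092, 2014.

\bibitem{DH2016} F. Daum and J. Huang, ``A plethora of open problems in particle flow research for nonlinear filters, Bayesian decisions, Bayesian learning, and transport,'' {\em Proc. SPIE}, 9842, 2016.

\bibitem{Fradelizi} M. Fradelizi, ``Sections of convex bodies through their centroid,'' {\em Arch. Math.}, 69, 1997.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\em Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{Grisvard} P. Grisvard, {\em Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{KV} A. T. Kalai and S. Vempala, ``Simulated annealing for convex optimization,'' {\em Math. Oper. Res.}, 31, 2006.

\bibitem{LWCC} G. Li, Y. Wei, Y. Chi and Y. Chen, ``A sharp convergence theory for the probability flow ODEs of diffusion models,'' arXiv:2408.02320, 2024.

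\bibitem{MarcusMizel} M. Marcus and V. J. Mizel, ``Transformations by functions in Sobolev spaces and lower semicontinuity for parametric variational problems,'' {\em Bull. Amer. Math. Soc.}, 79, 1973.

\bibitem{MM} A. Maurais and Y. Marzouk, ``Sampling in unit time with kernel Fisher--Rao flow,'' {\em Proc. ICML}, 2024.

\bibitem{MDD} S. Mori, F. Daum and J. Douglas, ``Adaptive step size approach to homotopy-based particle filtering Bayesian update,'' {\em Proc. Int. Conf. Information Fusion}, 2016.

\bibitem{Moser} J. Moser, ``On the volume elements on a manifold,'' {\em Trans. Amer. Math. Soc.}, 120, 1965.

\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale, ``A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\R^n$,'' arXiv:2608.18068, 2026.

\bibitem{Reich} S. Reich, ``A dynamical systems framework for intermittent data assimilation,'' {\em BIT Numer. Math.}, 51, 2011.

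\bibitem{SO} P. Sakov and P. R. Oke, ``A deterministic formulation of the ensemble Kalman filter: an alternative to ensemble square root filters,'' {\em Tellus A}, 60, 2008.

\bibitem{Ste} A. St\'ephanovitch, ``Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities,'' arXiv:2604.06065, 2026.

\bibitem{Syed} S. Syed, V. Romaniello, T. Campbell and A. Bouchard-C\^ot\'e, ``Parallel tempering on optimized paths,'' arXiv:2102.07720, 2021.

\bibitem{WNO} L. Wang, N. N\"usken and C. J. Oates, ``PrO filtering via kernel mean embedding dynamics,'' arXiv:2611.34809, 2026.

\bibitem{WZ} Y. Wang and X. Zhang, ``An Alexandroff--Bakelman--Pucci estimate on Riemannian manifolds,'' {\em Adv. Math.}, 232, 2013.

\bibitem{YMM} T. Yang, P. G. Mehta and S. P. Meyn, ``Feedback particle filter,'' {\em IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{ZZCL} Y. Zhou, L. Zheng, Y. Chen and G. Li, ``Flow matching from non-Gaussian sources: a theory of efficient sampling,'' arXiv:2611.26407, 2026.

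\end{thebibliography}

\end{document}
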